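\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}

\newcommand{\bit}{\{0,1\}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\F}{\mathbb{F}}
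\newcommand{\KL}[2]{\mathrm{D}(#1\,\|\,#2)}

\title{A Characterization of Properties Testable with\\ One-Sided Error from $N^{1-\Omega(1)}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the properties of Boolean-valued functions on a domain of size $N$ that can be tested with one-sided error from $N^{1-\Omega(1)}$ uniformly random samples. No invariance of the property is assumed.

We show that if $\calP$ has a one-sided $\epsilon$-tester with $N^{1-\alpha}$ samples, for a constant $\alpha>1/(q+1)$, then some union of $2^{N^{1-\Omega(1)}}$ CNF formulas of width $q$ contains $\calP$ and contains no function that is $\epsilon$-far from $\calP$. The threshold $1/(q+1)$ is optimal. For one-sided testers that withstand a constant fraction of erasures, a robust form of this condition is necessary and sufficient. Without erasures, we give a necessary and sufficient condition in which the formulas may depend on the function to be rejected. The consequences include the following.
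\begin{itemize}
\item A property with one-sided erasure-resilient $N^{1-\Omega(1)}$-sample testers is, for every constant $\xi>0$, a union of $2^{\xi N}$ pieces that can each be told apart from far functions with $O(1)$ queries.
\item A linear code has erasure-resilient $N^{1-\Omega(1)}$-sample testers, even with two-sided error, if and only if it has a subcode of codimension $N^{1-\Omega(1)}$ such that every far word fails $\Omega(N)$ disjoint constant-weight checks of the subcode.
\end{itemize}
The main tool is a container theorem for arbitrary down-closed families, which replaces forbidden sets of unbounded size by forbidden sets of constant size.
\end{abstract}

\section{Introduction}

A tester that cannot choose where to look must judge its input from a few random values. Blais and Yoshida~\cite{BY} determined what such a tester can do with a constant number of samples. This paper determines what it can do, with one-sided error, when the number of samples may be as large as $N^{0.99}$, where $N$ is the size of the domain.

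We work in the \emph{sample-based} model of Goldreich, Goldwasser, and Ron~\cite{GGR}. Let $\calX$ be a set of size $N$. A \emph{property} is a set $\calP\subseteq\bit^\calX$. We write $\calP_\epsilon$ for the set of functions that differ from some member of $\calP$ in at most $\epsilon N$ points, and we call all other functions \emph{$\epsilon$-far}. A \emph{one-sided $\epsilon$-tester with $s$ samples} receives $(x,f(x))$ for $s$ independent uniform points $x\in\calX$. It accepts every $f\in\calP$ with probability $1$, and it rejects every $\epsilon$-far $f$ with probability at least $2/3$.

The tester is \emph{$\delta$-resilient} if both guarantees still hold when the values on an arbitrary set of at most $\delta N$ points are erased before the samples are drawn. Up to a change in $\epsilon$, this is the erasure model of Dixit, Raskhodnikova, Thakurta, and Varma~\cite{DRTV}. The case $\delta=0$ is ordinary testing. In asymptotic statements, a property is given for infinitely many $N$, constants do not depend on $N$, and $N$ is sufficiently large.

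The properties testable with constantly many samples are essentially those determined by the densities of $f$ on the parts of a bounded partition~\cite{BY}. With $N^{1-\Omega(1)}$ samples, far more is possible even with one-sided error. A union bound handles every property with $2^{N^{1-\Omega(1)}}$ members. One can also test monotonicity over any poset~\cite{FLNRRS}, and any property that has a one-sided constant-query tester~\cite{FLV}. These results rest on two mechanisms: there are few candidates to rule out, or there are local constraints for the sample to violate. It is not clear that these should be the only ones, because a large sample can be inconsistent with $\calP$ while every small part of it is consistent. We show that the two mechanisms together account for every one-sided tester in this range.

\subsection{Main results}

A \emph{$q$-CNF} over $\calX$ is a conjunction of \emph{clauses}, each of which forbids one pattern of values on a nonempty set of at most $q$ points. Clauses are \emph{disjoint} if these sets of points are.

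\begin{definition}
A family $\calF$ of CNFs is an \emph{$\epsilon$-cover of $\calP$ with margin $t$} if
\begin{enumerate}
\item every $f\in\calP$ satisfies some $\Phi\in\calF$, and
\item every $\epsilon$-far function violates more than $t$ pairwise disjoint clauses of every $\Phi\in\calF$.
\end{enumerate}
\end{definition}

If $\calP'$ is the set of functions that satisfy at least one formula of $\calF$, then margin $0$ says exactly that $\calP\subseteq\calP'\subseteq\calP_\epsilon$.

\begin{definition}
A property is \emph{resiliently testable} if for every $\epsilon>0$ there are constants $\alpha,\delta>0$ such that it has a $\delta$-resilient one-sided $\epsilon$-tester with at most $N^{1-\alpha}$ samples.
\end{definition}

\begin{theorem}\label{thm:main}
A property $\calP$ is resiliently testable if and only if for every $\epsilon>0$ there are constants $q\in\mathbb{N}$ and $\beta,\delta>0$ such that $\calP$ has an $\epsilon$-cover with margin $\delta N$ by at most $2^{N^{1-\beta}}$ $q$-CNFs.
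\end{theorem}

The difficult direction is the passage from a tester to a cover. It does not need resilience, and it gives the best possible width.

\begin{theorem}\label{thm:structure}
Let $q\ge1$ be an integer and let $\frac1{q+1}<\alpha\le1$. There are $\beta>0$ and $N_0$, depending only on $q$ and $\alpha$, such that the following holds for all $N\ge N_0$, $\epsilon>0$, and $\delta\ge0$. If $\calP$ has a $\delta$-resilient one-sided $\epsilon$-tester with at most $N^{1-\alpha}$ samples, then it has an $\epsilon$-cover with margin $\delta N/q$ by at most $2^{N^{1-\beta}}$ $q$-CNFs.
\end{theorem}

Thus a property with a one-sided tester is essentially a subexponential union of subcubes if the tester uses $N^{1/2-\Omega(1)}$ samples, of $2$-CNFs if it uses $N^{2/3-\Omega(1)}$ samples, of $3$-CNFs if it uses $N^{3/4-\Omega(1)}$ samples, and so on. None of these exponents can be raised (Proposition~\ref{prop:width}).

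A cover with margin $0$ is not sufficient for testability, since a single $3$-CNF can require $\Omega(N)$ queries~\cite{BHR}. To characterize ordinary one-sided testing, we let the clauses depend on the function to be rejected. A \emph{$q$-matching} is a family of pairwise disjoint nonempty sets, each of size at most $q$.

\begin{theorem}\label{thm:ordinary}
The following are equivalent for a property $\calP$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a constant $\alpha>0$ such that $\calP$ has a one-sided $\epsilon$-tester with at most $N^{1-\alpha}$ samples.
\item[(b)] For every $\epsilon>0$ there are constants $q\in\mathbb{N}$ and $\gamma>0$ such that each $\epsilon$-far function $g$ has a family $\calM$ of $q$-matchings on $\calX$ with
\[
\sum_{M\in\calM}\exp(-N^{-\gamma}|M|)\le\frac14
\]
and the following property: for every $f\in\calP$ there is an $M\in\calM$ with $f|_e\ne g|_e$ for all $e\in M$.
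\end{enumerate}
\end{theorem}

Two limitations should be kept in mind. First, the theorems concern one-sided error. The property of having at most $N/2$ ones has a two-sided constant-sample tester, but no sample of size $N/2$ is inconsistent with it. Second, the characterizations do not determine the exponent of the sample complexity. Our proof of Theorem~\ref{thm:structure} gives $\beta=\Omega((\alpha-\frac1{q+1})^4)$, and the converse direction of Theorem~\ref{thm:main} uses $O(N^{1-\beta/(2q)})$ samples.

\subsection{Applications}

Constant-query testers can be converted into sample-based ones, and this remains true for properties that split into few pieces with constant-query tests~\cite{FGL,FLV,DGL}. Our first application is a partial converse: it turns samples back into queries.

\begin{corollary}\label{cor:map}
Let $\calP$ be resiliently testable and let $\epsilon,\xi>0$ be constants. Then $\calP$ is a union of at most $2^{\xi N}$ sets, each of which can be distinguished from the functions that are $\epsilon$-far from $\calP$ with one-sided error and $O(1)$ non-adaptive queries.
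\end{corollary}

In the language of Gur and Rothblum~\cite{GuR}, such a property has a Merlin--Arthur proof of proximity with $\xi N$ proof bits and constantly many queries.

For linear codes, the cover can be made linear and the restriction to one-sided error disappears.

\begin{corollary}\label{cor:codes}
Let $\calP$ be a linear subspace of $\F_2^\calX$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there are constants $\alpha,\delta>0$ such that $\calP$ has a $\delta$-resilient $\epsilon$-tester with at most $N^{1-\alpha}$ samples and two-sided error $1/3$.
\item[(b)] For every $\epsilon>0$ there are constants $q\in\mathbb{N}$ and $\beta,\delta>0$, and a subspace $\calP_0$ of codimension at most $N^{1-\beta}$ in $\calP$, such that every function $\epsilon$-far from $\calP$ fails more than $\delta N$ parity checks of $\calP_0$ with pairwise disjoint supports of size at most $q$.
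\end{enumerate}
\end{corollary}

Finally, there are two broad cases in which resilience comes for free.

\begin{corollary}\label{cor:free}
Suppose that $\calP$ satisfies one of the following conditions.
\begin{enumerate}
\item It is closed under changing ones to zeros, and for every $\epsilon>0$ it has a one-sided $\epsilon$-tester with $N^{1-\Omega(1)}$ samples.
\item For every $\epsilon>0$ it has a one-sided $\epsilon$-tester with $N^{2/3-\Omega(1)}$ samples.
\end{enumerate}
Then $\calP$ is resiliently testable, and so it has the covers of Theorem~\ref{thm:main}.
\end{corollary}

The exponent $2/3$ is optimal (Proposition~\ref{prop:resilience}).

\subsection{Related work}

\paragraph{Sample-based testing.}
The number of parts in the characterization of Blais and Yoshida~\cite{BY} grows at least doubly exponentially with the number of samples, so it says nothing when that number is a power of $N$. Dwork and Tankala~\cite{DT} prove computational analogues of it, some of which allow more samples when the tester is a small circuit. Sufficient conditions for testability with $N^{1-\Omega(1)}$ samples were given by Goldreich and Ron~\cite{GoR}, by Fischer, Goldhirsh, and Lachish~\cite{FGL}, by Fischer, Lachish, and Vasudev~\cite{FLV}, and by Dall'Agnol, Gur, and Lachish~\cite{DGL}. All of these start from a local test. To our knowledge, no converse was known for general properties.

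\paragraph{Containers.}
The container method~\cite{BMS,ST} covers the independent sets of a hypergraph by few nearly independent sets. Carenini, Seth, and Yoshida~\cite{CSY} use containers to characterize one-sided testability in the dense graph model. Going from a tester to containers and back costs them a square in the sample size. The result closest to ours is the hard-core container theorem of Campos and Samotij~\cite{CS}, which makes no assumption on the sizes of the edges. It implies the case $q=1$ of Theorem~\ref{thm:container} below, and hence of Theorem~\ref{thm:structure}. Beyond $\sqrt N$ samples, containers that are sets no longer suffice, by Proposition~\ref{prop:width}. Our containers are hypergraphs with edges of constant size.

\paragraph{Thresholds.}
Park and Pham~\cite{PP} proved that a union bound gives a \emph{lower} bound on the threshold of any increasing family that is tight up to a logarithmic factor. Soundness of a tester is an \emph{upper} bound on a threshold. Gunby, He, and Narayanan~\cite{GHN} showed that the corresponding union bound in this direction can be off by a polynomial factor. In our terms, that union bound uses $1$-matchings. Theorem~\ref{thm:threshold} below shows that a polynomially small threshold is always certified, with a loss in the exponent, by $O(1)$-matchings.

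\subsection{Organization}

Section~\ref{sec:characterization} derives Theorems~\ref{thm:main}--\ref{thm:ordinary} from two theorems about down-closed families. Section~\ref{sec:applications} proves the corollaries and gives the examples showing optimality. The two theorems about down-closed families, which are the core of the paper, are proved in Section~\ref{sec:containers}.

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:ordinary}}\label{sec:characterization}

\subsection{Overview of the proof}\label{sec:overview}

For a finite set $U$, let $U_p$ be the random subset that contains each element independently with probability $p$. A \emph{down-set} is a family of sets closed under taking subsets. A set $A$ \emph{avoids} a family $G$ if no member of $G$ is a subset of $A$.

\paragraph{Covers imply testability.}
A formula with many disjoint violated clauses survives a random sample with exponentially small probability. A union bound then disposes of all formulas at once.

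\paragraph{Testability implies covers.}
The partial functions that extend to a member of $\calP$ form a down-set, and a one-sided tester can reject only when its observations fall outside it. As in~\cite{BY}, we apply a structural result to an object on $\calX\times\bit$ that describes the tester. In place of a regularity lemma, we use the following.

\begin{theorem}[Container theorem]\label{thm:container}
Let $q\ge1$ be an integer and let $\frac1{q+1}<\alpha\le1$. There is a $\beta>0$ such that the following holds for all sufficiently large $n$. For every set $V$ with $|V|\le n$ and every down-set $\calK\subseteq2^V$, there is a family $\calG$ of at most $2^{n^{1-\beta}}$ hypergraphs on $V$, with nonempty edges of size at most $q$, such that
\begin{enumerate}
\item every $A\in\calK$ avoids some $G\in\calG$, and
\item if $U\subseteq V$ avoids some $G\in\calG$, then $\Pr[U_{n^{-\alpha}}\in\calK]\ge9/10$.
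\end{enumerate}
\end{theorem}

For an example, split $V$ into pairs and let $\calK$ consist of the sets that contain at most $n^{0.2}$ of the pairs. Every minimal set outside $\calK$ is large. But once the few pairs inside $A$ have been named, all other pairs can be forbidden, and this is a condition of width $2$. The theorem finds such hidden local structure in every down-set.

We first prove a version that deals with a single set $U=V$.

\begin{theorem}[Threshold theorem]\label{thm:threshold}
For every $\alpha\in(0,1]$ there are an integer $\ell=O(\alpha^{-2})$ and a number $\gamma=\Omega(\alpha^2)$ such that the following holds for all sufficiently large $n$. Let $|V|\le n$, and let $\calK\subseteq2^V$ be a down-set with $\Pr[V_{n^{-\alpha}}\in\calK]\le1/2$. Then there is a family $\calM$ of $\ell$-matchings on $V$ such that every $A\in\calK$ avoids some $M\in\calM$, and
\[
\sum_{M\in\calM}\exp(-n^{-\gamma}|M|)\le\frac14 .
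\]
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item An entropy optimization gives a random member $\bJ$ of $\calK$ that is \emph{stable}: conditioning on any event that is not extremely rare barely changes the law of a sparse random subset of $\bJ$.
\item We show that if a stable random set contains every small subset of $U$ with reasonable probability, then it can be coupled to contain a sparse random subset of $U$. This is the step that passes from constant size to polynomial size.
\item Random subsets of $V$ are not in $\calK$. So there must be many disjoint small sets $e$ with $\bJ\cup e\notin\calK$ most of the time. These form one matching, and repeating the argument proves Theorem~\ref{thm:threshold}.
\item A sparsification procedure merges the matchings obtained for all sets $U$ and proves Theorem~\ref{thm:container}.
\end{enumerate}

We will move between two ways of sampling. For $p\le1/2$, the set of points hit by a Poisson number of uniform draws, with mean $N\ln\frac1{1-p}\in[pN,2pN]$, is distributed as $\calX_p$. So, except with probability $\exp(-\Omega(pN))$, the set $\calX_p$ can be coupled to contain $\lfloor pN/2\rfloor$ uniform draws and to be contained in $\lceil4pN\rceil$ uniform draws. We call this the \emph{sampling coupling}.

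\subsection{Proof that covers imply testability}

\begin{lemma}\label{lem:sufficiency}
Let $q\in\mathbb{N}$ and $\beta,\delta\in(0,1)$ be constants. If $\calP$ has an $\epsilon$-cover with margin $\delta N$ by at most $2^{N^{1-\beta}}$ $q$-CNFs, then it has a $\frac\delta2$-resilient one-sided $\epsilon$-tester with $O(N^{1-\beta/(2q)})$ samples.
\end{lemma}

\begin{proof}
The tester rejects if every formula of the cover has a clause that the observed values violate. It never rejects a member of $\calP$.

Let $g$ be $\epsilon$-far and let $p=N^{-\beta/(2q)}$. Every formula has more than $\delta N/2$ disjoint violated clauses that contain no erased point. The set $\calX_p$ contains the points of each of them with probability at least $p^q$, independently. So the probability that some formula survives is at most
\[
2^{N^{1-\beta}}\exp(-\delta N^{1-\beta/2}/2)=o(1).
\]
The sampling coupling completes the proof.
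\end{proof}

\subsection{Testability implies covers}

For $g\colon\calX\to\bit$ and $D\subseteq\calX$, put $\Gamma_D(g)=\{(x,g(x)):x\notin D\}$ and $\Gamma(g)=\Gamma_\emptyset(g)$. A hypergraph $G$ on $\calX\times\bit$ defines a CNF $\Phi_G$ whose clauses forbid the edges of $G$. Edges that contain both $(x,0)$ and $(x,1)$ are ignored. Then $g$ satisfies $\Phi_G$ if and only if $\Gamma(g)$ avoids $G$.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $V=\calX\times\bit$ and $n=2N$, and let
\[
\calK=\{A\subseteq V:A\subseteq\Gamma(f)\text{ for some }f\in\calP\}.
\]
Let $\alpha'$ be the midpoint of $\frac1{q+1}$ and $\alpha$. Apply Theorem~\ref{thm:container} with exponent $\alpha'$ to obtain $\calG$. After halving $\beta$, we have $|\calG|\le2^{N^{1-\beta}}$. Every $f\in\calP$ satisfies $\Phi_G$ for some $G\in\calG$.

Let $g$ be $\epsilon$-far, let $G\in\calG$, and take a maximal family of disjoint clauses of $\Phi_G$ that $g$ violates. Suppose that it has at most $\delta N/q$ members, and let $D$ be the set of their points. Then $|D|\le\delta N$, and $U=\Gamma_D(g)$ avoids $G$ by maximality. Hence $\Pr[U_p\in\calK]\ge9/10$ for $p=n^{-\alpha'}$.

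Run the tester on $g$ with $D$ erased. Since $N^{1-\alpha}\le pN/2$, the sampling coupling shows that with probability $9/10-o(1)$ the unerased observations agree with some $f\in\calP$. The same observations can occur on input $f$ with $D$ erased, so the tester must accept them. This contradicts its soundness.
\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:sufficiency} and from Theorem~\ref{thm:structure} with $q=\lfloor1/\alpha\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
For a function $g$, let $\calK_g$ be the down-set of all $A\subseteq\calX$ on which $g$ agrees with some member of $\calP$. The last condition in (b) says exactly that every $A\in\calK_g$ avoids some $M\in\calM$.

Assume (a), where we may take $\alpha\le1$, and let $g$ be $\epsilon$-far. The tester accepts $g$ whenever its set of sample points lies in $\calK_g$. By the sampling coupling, $\Pr[\calX_{N^{-\alpha/2}}\in\calK_g]\le1/3+o(1)$. Theorem~\ref{thm:threshold} now gives (b).

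Assume (b). Decreasing $\gamma$ preserves it, so let $\gamma<1$, and put $p=N^{-\gamma/q}$. For an $\epsilon$-far $g$,
\[
\Pr[\calX_p\in\calK_g]\le\sum_{M\in\calM}(1-p^q)^{|M|}\le\frac14 .
\]
So the tester that draws $\lceil4pN\rceil$ samples, and rejects if they are inconsistent with $\calP$, establishes (a).
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{From samples to queries}

We use the following lemma, which is also the last step in the proof of Theorem~\ref{thm:container}. It is proved in Section~\ref{sec:sparsification}.

\begin{lemma}[Sparsification]\label{lem:sparsify}
Let $|V|\le n$, $\ell\in\mathbb{N}$, $0<\lambda\le\frac1{4\ell}$, and $\calK,\calU\subseteq2^V$. Suppose that each $U\in\calU$ has a family $\calM_U$ of nonempty $\ell$-matchings on $U$ such that every $A\in\calK$ avoids some $M\in\calM_U$, and
\[
\sum_{M\in\calM_U}\exp(-\lambda^\ell|M|)\le1 .
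\]
Then there is a family $\calG$ of at most $\exp(14\ell^2\lambda\ln(1/\lambda)\,n)$ hypergraphs on $V$, with nonempty edges of size at most $\ell$, such that
\begin{enumerate}
\item every $A\in\calK$ avoids some $G\in\calG$,
\item no $U\in\calU$ avoids any $G\in\calG$, and
\item $\sum_{e\in G}\lambda^{|e|}\le\lambda n$ for every $G\in\calG$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:map}]
Take the cover given by Theorem~\ref{thm:main}, with parameters $q,\beta,\delta$. Let $V=\calX\times\bit$, $n=2N$, and $\ell=q$. Choose a constant $\lambda$ so small that the bound on $|\calG|$ in Lemma~\ref{lem:sparsify} is at most $2^{\xi N}$. Put
\[
\calK=\{\Gamma(f):f\in\calP\},\qquad
\calU=\{\Gamma_D(g):g\text{ is $\epsilon$-far},\ |D|\le\delta N/2\}.
\]
For $U\in\calU$, each formula $\Phi$ of the cover has more than $\delta N/2$ disjoint forbidden patterns inside $U$. They form a $q$-matching that $\Gamma(f)$ avoids whenever $f$ satisfies $\Phi$. Since $2^{N^{1-\beta}}\exp(-\lambda^q\delta N/2)\le1$, the lemma applies and gives a family $\calG$.

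Each $\Phi_G$ has at most $2\lambda^{1-q}N$ clauses. An $\epsilon$-far $g$ violates more than $\delta N/(2q)$ of them, since otherwise deleting their points would give a member of $\calU$ that avoids $G$. So checking a constant number of random clauses of $\Phi_G$ rejects $g$ with probability $2/3$. The required sets are $\{f\in\calP:f\text{ satisfies }\Phi_G\}$ for $G\in\calG$.
\end{proof}

\subsection{Linear codes}

A standard density increment turns clauses into parity checks.

\begin{lemma}\label{lem:coset}
Let $\calP\subseteq\F_2^\calX$ be a subspace, and let $\Phi$ be a $q$-CNF satisfied by at least a $2^{-m}$ fraction of $\calP$. Then there are a subspace $\calP_0$ of codimension at most $2^qm$ in $\calP$ and a word $c\in\calP$ with the following property. For every $g$, the point set of each clause violated by $c+g$ contains the support of a parity check of $\calP_0$ that $g$ fails.
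\end{lemma}

\begin{proof}
Let $A$ be the set of solutions of $\Phi$, and start with the affine subspace $H=\calP$. Write $\chi_S(f)=(-1)^{\sum_{x\in S}f(x)}$. Suppose that some $\chi_S$ with $|S|\le q$ is not constant on $H$, and that its mean on $A\cap H$ has absolute value at least $2^{-q}$. Then replace $H$ by the half on which $\chi_S$ takes the more popular value. This multiplies the density of $A$ in $H$ by at least $1+2^{-q}$. So the process stops after at most $2^qm$ steps, at some $H=c+\calP_0$.

Let $|e|\le q$ and $y\in H$. For $f$ uniform in $A\cap H$,
\[
\Pr[f|_e=y|_e]=2^{-|e|}\sum_{S\subseteq e}\chi_S(y)\E[\chi_S(f)].
\]
A character that is constant on $H$, such as $\chi_\emptyset$, contributes $1$ to the sum. There are fewer than $2^q$ other terms, and each exceeds $-2^{-q}$. The probability is therefore positive, and so every $y\in H$ satisfies every clause of $\Phi$.

If $c+g$ violates a clause with point set $e$, it follows that $g|_e$ is not the restriction of a word of $\calP_0$. Hence $g$ fails a parity check of $\calP_0$ supported in $e$.
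\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:codes}]
Assume (a). We first remove the two-sided error, as in~\cite{BHR}. Fix an $\epsilon$-far $g$ and an erased set, and let $f$ be uniform in $\calP$. If $g$ agrees with a codeword on the unerased sample points, then $f$ and $f+g$ produce identically distributed observations. The tester accepts $f$, and rejects $f+g$, with probability at least $2/3$. So the observations of $g$ are inconsistent with $\calP$ with probability at least $1/3$. Three repetitions show that $\calP$ is resiliently testable.

In the cover given by Theorem~\ref{thm:main}, some formula $\Phi$ is satisfied by at least a $2^{-N^{1-\beta}}$ fraction of $\calP$. Apply Lemma~\ref{lem:coset} to it. If $g$ is $\epsilon$-far then so is $c+g$, which therefore violates more than $\delta N$ disjoint clauses of $\Phi$. This gives (b), with $\beta/2$ in place of $\beta$.

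Assume (b). For each coset $c+\calP_0$ in $\calP$, take the conjunction of all clauses of width at most $q$ that the whole coset satisfies. If $g$ is $\epsilon$-far, then $g+c$ fails more than $\delta N$ disjoint checks of weight at most $q$. On the support of each of them, $g$ violates a clause of this formula. So the formulas form an $\epsilon$-cover with margin $\delta N$, and Theorem~\ref{thm:main} gives (a).
\end{proof}

\begin{proposition}\label{prop:width}
For every $q\ge1$ there is a property that has, for each constant $\epsilon>0$, an $\frac\epsilon2$-resilient one-sided $\epsilon$-tester with $O(N^{1-1/(q+1)})$ samples, but for which every $\frac1{2q+2}$-cover with margin $0$ by $q$-CNFs has $2^{\Omega(N)}$ members.
\end{proposition}

\begin{proof}
Split $\calX$ into blocks of size $q+1$, and let $\calP$ require even parity on every block. An $\epsilon$-far function has more than $\epsilon N$ odd blocks, and more than $\epsilon N/2$ of them contain no erasure. With $O(N^{1-1/(q+1)})$ samples, one of these is seen in full with probability $2/3$.

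Given a cover by $2^m$ $q$-CNFs, apply Lemma~\ref{lem:coset} to its most popular formula $\Phi$, and let $t\le2^qm$ be the codimension of $\calP_0$. Call a parity check of $\calP_0$ short if its weight is at most $q$. Modulo $\calP^\perp$, the short checks are spanned by at most $t$ of them, and these touch at most $qt$ blocks. Outside these blocks, the support of any short check is a union of whole blocks, and so it is empty.

Let $g$ have a single one in each remaining block and be zero elsewhere. It passes all short checks, so $c+g$ satisfies $\Phi$. But $c+g$ has at least $\frac N{q+1}-qt$ odd blocks. Hence $qt\ge\frac N{2q+2}$, and $m=\Omega(N)$.
\end{proof}

\subsection{When resilience is automatic}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
In the first case, run an $\frac\epsilon2$-tester and read every erased value as $0$. This is an $\frac\epsilon2$-resilient one-sided $\epsilon$-tester.

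In the second case, Theorem~\ref{thm:structure} gives an $\frac\epsilon2$-cover with margin $0$ by $2^{N^{1-\Omega(1)}}$ $2$-CNFs. Discard the unsatisfiable formulas, and add to each remaining formula $\Phi$ all clauses of width at most $2$ that it implies.

Now any partial assignment that violates no clause of $\Phi$ extends to a solution. This well-known fact holds by construction for assignments to at most two points. For a larger assignment, omit each of three of its points in turn, extend by induction, and take the pointwise majority of the three solutions.

An $\epsilon$-far $g$ differs from every solution of $\Phi$ in more than $\epsilon N/2$ points. So a maximal family of disjoint clauses violated by $g$ involves more than $\epsilon N/2$ points. We have obtained an $\epsilon$-cover with margin $\epsilon N/4$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proposition}\label{prop:resilience}
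There is a property that is not resiliently testable but has, for each constant $\epsilon>0$, a one-sided $\epsilon$-tester with $N^{2/3+o(1)}$ samples.
\end{proposition}

\begin{proof}
Take $d$-regular graphs of girth at least $d$, with $d\to\infty$. Such graphs exist by~\cite{ES}. Let $\calX$ consist of the vertices and the edges. The girth condition forces $d=N^{o(1)}$. Let $\calP$ require $f(uv)=f(u)+f(v)$ over $\F_2$ for every edge $uv$. An $\epsilon$-far function violates more than $\epsilon N$ equations, and hence at least $\epsilon N/(2d)$ disjoint ones. So $N^{2/3+o(1)}$ samples suffice.

Since $|\calP|\le2^{2N/d}$, there are $\frac14$-far functions. Erase the values on all $o(N)$ vertices. The observations are then consistent with $\calP$ unless the sampled edges contain a cycle. For $p=N^{-\Omega(1)}$, the expected number of cycles in $\calX_p$ is at most $\sum_{k\ge d}N(dp)^k=o(1)$.
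\end{proof}

\section{Proofs of the threshold and container theorems}\label{sec:containers}

Throughout, $|V|\le n$, and $\mu_p$ is the law of $V_p$. In Sections~\ref{sec:stable}--\ref{sec:threshold}, $\eta\in(0,1/10)$ is a constant, $n$ is sufficiently large in terms of the constants, and
\[
\rho=n^{-\eta},\qquad \ell=\lfloor2/\eta\rfloor+1 .
\]
For a nonempty down-set $\calK$, put $\psi(p)=-\ln\mu_p(\calK)$. This is a nondecreasing function of $p$. Taking the union of $t$ independent copies of $U_p$ shows that
\begin{equation}\label{eq:sprinkle}
\Pr[U_{p'}\in\calK]\le\Pr[U_p\in\calK]^t\qquad\text{whenever } t\in\mathbb{N} \text{ and } tp\le p'\le1 .
\end{equation}

\subsection{A stable distribution}\label{sec:stable}

We write $\KL\pi\mu$ for relative entropy in nats. We use its convexity, the chain rule, the data processing inequality, and Pinsker's inequality; see~\cite{CT}. Data processing implies that for every event $\calA$,
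\begin{equation}\label{eq:event}
\pi(\calA)\ln\frac1{\mu(\calA)}\le\KL\pi\mu+\ln2 .
\end{equation}

The next lemma starts from the hard-core measure $\mu_\theta(\,\cdot\mid\calK)$, which also underlies~\cite{CS}. It tilts this measure until it satisfies a strong data processing inequality in the sense of Ahlswede and G\'acs~\cite{AG}. Passing to a well-concentrated part of a measure at a small cost in entropy is in the spirit of Austin's decomposition theorem~\cite{Aus}.

\begin{definition}
A random subset $\bJ$ of $V$ is \emph{stable} if
\[
\bigl|\Pr[\bJ_\rho\in\calB\mid\bJ\in\calA]-\Pr[\bJ_\rho\in\calB]\bigr|\le\frac1{100}
\]
for all $\calA,\calB\subseteq2^V$ with $\Pr[\bJ\in\calA]\ge\exp(-n^{\eta/2})$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $\calK\subseteq2^V$ be a nonempty down-set and let $0<\theta\le1/2$. There is a stable random set $\bJ\in\calK$ whose law $\pi$ satisfies $\KL\pi{\mu_\theta}\le2\psi(\theta)$, and such that for every $e\subseteq V$,
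\begin{equation}\label{eq:marginals}
(\theta/3)^{|e|}\,\Pr[\bJ\cup e\in\calK]\le\Pr[e\subseteq\bJ]\le(4\theta)^{|e|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=\mu_\theta$, $\zeta=n^{-2}$, and $\Lambda=1/(4\rho\ln n)$. Let $W$ be the channel that, on input $J$, outputs a set containing each element of $J$ with probability $\rho$ and each other element with probability $\zeta$, independently. Write $\pi W$ for the law of the output when the input has law $\pi$. For every $\pi$,
\begin{equation}\label{eq:contraction}
\KL{\pi W}{\mu W}\le\rho\,\KL\pi\mu .
\end{equation}
Indeed, $W$ can be realized by copying the input on a random set $S\sim\mu_{\rho-\zeta}$ of coordinates and filling in the other coordinates independently of the input. So the left side is at most $\E_S\KL{\pi|_S}{\mu|_S}$. Expand $\KL\pi\mu$ by the chain rule. Since $\mu$ is a product measure, convexity shows that $\KL{\pi|_S}{\mu|_S}$ is at most the sum of the terms indexed by $S$. This proves~\eqref{eq:contraction}.

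Among the distributions on $\calK$, let $\pi$ maximize the continuous function
\[
F(\pi)=\Lambda\,\KL{\pi W}{\mu W}-\KL\pi\mu .
\]
Comparison with $\mu(\,\cdot\mid\calK)$ gives $F(\pi)\ge-\psi(\theta)$, and~\eqref{eq:contraction} gives $F(\pi)\le-\frac12\KL\pi\mu$. So $\KL\pi\mu\le2\psi(\theta)$.

\emph{Stability.}
Put $h(I)=\ln\frac{\pi W(I)}{\mu W(I)}$. Let $H(J)$ be $\Lambda$ times the mean of $h$ on the output of $W$ with input $J$. Let $\pi^*(J)=\mu(J)\exp(H(J))/Z$ for $J\in\calK$, where $Z$ is the normalizing constant. Every distribution $\pi'$ on $\calK$ satisfies
\begin{align*}
F(\pi')&=\Lambda\,\KL{\pi'W}{\pi W}+\E_{\pi'}[H]-\KL{\pi'}\mu\\
&=\Lambda\,\KL{\pi'W}{\pi W}-\KL{\pi'}{\pi^*}+\ln Z .
\end{align*}
In particular, $\ln Z-\KL\pi{\pi^*}=F(\pi)\ge F(\pi^*)\ge\ln Z$. Hence $\pi=\pi^*$ and $F(\pi)=\ln Z$. The inequality $F(\pi')\le F(\pi)$ now reads
\[
\Lambda\,\KL{\pi'W}{\pi W}\le\KL{\pi'}\pi .
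\]
For $\pi'=\pi(\,\cdot\mid\calA)$ with $\pi(\calA)\ge\exp(-n^{\eta/2})$, this gives $\KL{\pi'W}{\pi W}\le4n^{-\eta/2}\ln n=o(1)$. On any input $J$, the output of $W$ can be coupled to equal $J_\rho$ except with probability $\zeta n=o(1)$. Stability follows from Pinsker's inequality.

\emph{The bounds~\eqref{eq:marginals}.}
For any input law and any $v\notin I$, the probability of the output $I\cup\{v\}$ divided by that of $I$ lies between $\frac\zeta{1-\zeta}\ge\zeta$ and $\frac\rho{1-\rho}\le1$. So $|h(I\cup\{v\})-h(I)|\le2\ln n$. The outputs on inputs $J$ and $J\cup\{v\}$ can be coupled to differ only at $v$, and to do so with probability at most $\rho$. So $|H(J\cup\{v\})-H(J)|\le1/2<\ln2$. Since $\pi=\pi^*$,
\[
\frac\theta2\le\frac{\pi(J\cup\{v\})}{\pi(J)}\le4\theta\qquad\text{if $v\notin J$ and $J\cup\{v\}\in\calK$.}
\]
Thus, given all other coordinates, the probability that $v\in\bJ$ is at most $4\theta$. It is at least $\theta/3$ when adding $v$ gives a member of $\calK$.

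Exposing the elements of $e$ one at a time gives the upper bound in~\eqref{eq:marginals}. For the lower bound, first condition on a value of $\bJ\setminus e$ whose union with $e$ lies in $\calK$. Since $\calK$ is a down-set, each element of $e$ is then present with conditional probability at least $\theta/3$.
\end{proof}

\subsection{Rare events have small causes}

Let $\bT=V_\rho$, and let $\bX=\bT_r$ be a random subset of $\bT$, where $0<r<1$. We show that if $\bX$ has a polynomially small chance of making some event about $\bT$ likely, then a constant number of elements can also make it likely. Statements of this kind go back to Friedgut and Bourgain~\cite{Fri}. Our route follows the global hypercontractivity method of Keevash, Lifshitz, Long, and Minzer~\cite{KLLM}. We give a direct proof of the inequality that we need.

For $h\colon2^V\to[0,\infty)$, put $h^\uparrow(T)=\E[h(\bX)\mid\bT=T]$.

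\begin{lemma}\label{lem:norm}
Let $k\ge2$ be an integer, $t=1+1/k$, and $R\ge1$. If $r\le1/(4Rk^2)$, then
\[
\E\bigl[h^\uparrow(\bT)^k\bigr]\le\sum_{B\subseteq V}R^{-k|B|}\,\E\bigl[h(\bX\cup B)^t\bigr]^{k/t}.
\]
\end{lemma}

\begin{proof}
The case $V=\emptyset$ is trivial. Let $V=\{v\}$, and put $a=\rho r$ and $y=h(\{v\})$. If $h(\emptyset)=0$, the left side is $\rho(ry)^k\le(y/R)^k$. Otherwise, scale so that $h(\emptyset)=1$. With $z=y-1$, we must show that
\begin{equation}\label{eq:twopoint}
1-\rho+\rho(1+rz)^k\le(1-a+ay^t)^{k/t}+(y/R)^k .
\end{equation}
If $y\ge2R$, then the first term on the right is at least $1$, and $1+rz\le1+ry\le y/R$. So~\eqref{eq:twopoint} holds.

If $y<2R$, then $|krz|\le1$, so $(1+rz)^k\le1+krz+(krz)^2$. The left side of~\eqref{eq:twopoint} is therefore at most $1+kaz+k^2raz^2$. Taylor's theorem gives $y^t-1\ge tz+t(t-1)z^2/(4R)$. By Bernoulli's inequality, the first term on the right is at least
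\[
1+\frac kt\,a(y^t-1)\ge1+kaz+\frac{az^2}{4R}.
\]
Since $k^2r\le1/(4R)$, this proves~\eqref{eq:twopoint}.

Now let $V=V'\cup\{v\}$ with $v\notin V'$. For $B\subseteq V'$ and $x\subseteq\{v\}$, put
\[
\phi_B(x)=\E\bigl[h((\bX\cap V')\cup B\cup x)^t\bigr]^{1/t}.
\]
Condition on $\bT\cap\{v\}$, and average $h$ over $\bX\cap\{v\}$. Apply the induction hypothesis to the resulting function on $2^{V'}$, and then the triangle inequality in $L^t$. This gives
\[
\E\bigl[h^\uparrow(\bT)^k\bigm|\bT\cap\{v\}\bigr]\le\sum_{B\subseteq V'}R^{-k|B|}\,\phi_B^\uparrow(\bT\cap\{v\})^k .
\]
Take expectations and apply the one-element case to each $\phi_B$. The two resulting terms are the terms of the lemma indexed by $B$ and $B\cup\{v\}$.
\end{proof}

From now on, $r=n^{-2\eta}$.

\begin{lemma}\label{lem:booster}
Let $\calB\subseteq2^V$ be any family, and let
\[
\calE=\{X\subseteq V:\Pr[\bT\in\calB\mid\bX=X]\ge1/2\}.
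\]
If $\Pr[\bX\in\calE]\ge n^{-2}$, then there is a set $e\subseteq V$ with $|e|<\ell$ and $\Pr[\bT\cup e\in\calB]\ge1/16$.
\end{lemma}

\begin{proof}
Choose $e$ to maximize $n^{-\eta|e|}\Pr[\bX\cup e\in\calE]$. The maximum is at least $n^{-2}$, so $|e|\le2/\eta<\ell$. Let $h(X)$ be the indicator of $X\cup e\in\calE$, and let $x=\E[h(\bX)]\ge n^{-2}$. By maximality, $\E[h(\bX\cup B)]\le n^{\eta|B|}x$ for all $B$.

Apply Lemma~\ref{lem:norm} with $k=\lceil10\ln n\rceil$ and $R=2n^\eta$. It gives
\[
\E\bigl[h^\uparrow(\bT)^k\bigr]\le x^{k/t}\sum_{B\subseteq V}2^{-k|B|}\le x^{k/t}(1+2^{-k})^n\le2x^{k/t}.
\]
Since $x^{1/t}\le n^{2/k}x$, we get $\E[h^\uparrow(\bT)^2]^{1/2}\le2^{1/k}n^{2/k}x\le2x$.

The set $\bT$ can be generated as the union of $\bX$ and an independent random set. So the law of $\bT\cup e$ given $\bX=X$ equals the law of $\bT$ given $\bX=X\cup e$. In particular, $h(X)=1$ implies $\Pr[\bT\cup e\in\calB\mid\bX=X]\ge1/2$. By the Cauchy--Schwarz inequality,
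\[
\frac x2\le\E\bigl[h(\bX)\,1_{\bT\cup e\in\calB}\bigr]=\E\bigl[h^\uparrow(\bT)\,1_{\bT\cup e\in\calB}\bigr]\le2x\,\Pr[\bT\cup e\in\calB]^{1/2}.\qedhere
\]
\end{proof}

\subsection{From small sets to random sets}

\begin{lemma}\label{lem:domination}
Let $\bJ$ be stable, let $U\subseteq V$, and let $n^{-2}\le\sigma\le1$. Suppose that
\begin{equation}\label{eq:local}
\Pr[e\cup\{v\}\subseteq\bJ]\ge\sigma\Pr[e\subseteq\bJ]
\end{equation}
for all $e\subseteq U$ with $|e|<\ell$ and all $v\in U\setminus e$. Then for every $p\le\sigma n^{-3\eta}/200$, there is a coupling of $U_p$ and $\bJ$ in which $U_p\subseteq\bJ$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Order $U$, and let $U_{<v}$ be the set of elements before $v$. Fix $v\in U$. For this proof, put $\bT=\bJ_\rho\cap U_{<v}$ and $\bX=\bT_r$. Call a value $X$ \emph{bad} if $\Pr[v\in\bJ\mid\bX=X]<\sigma/200$. We claim that
\begin{equation}\label{eq:bad}
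\Pr[\bX\text{ is bad}]\le\frac1{2n}.
\end{equation}

Suppose not. Let $\calB$ be the set of possible values $T$ with $\Pr[v\in\bJ\mid\bT=T]<\sigma/50$. Given $\bT$, the set $\bX$ is independent of $\bJ$. So $\Pr[v\in\bJ\mid\bX]$ is the conditional expectation of $\Pr[v\in\bJ\mid\bT]$ given $\bX$. By Markov's inequality, $\Pr[\bT\in\calB\mid\bX]\ge3/4$ when $\bX$ is bad. Hence the event
\[
\Pr[\bT\in\calB\mid\bJ,\bX]\ge1/2
\]
has probability at least $1/2$ given any bad value of $\bX$, and at least $1/(4n)$ overall. So the values $J$ given which it has probability at least $1/(8n)$ have total probability at least $1/(8n)$.

Given $\bJ=J$, the pair $(\bT,\bX)$ is exactly the pair in Lemma~\ref{lem:booster} on the ground set $J\cap U_{<v}$. Each of the above values $J$ therefore has a set $e\subseteq U_{<v}$ with $|e|<\ell$ and $\Pr[\bT\cup e\in\calB\mid\bJ=J]\ge1/16$. There are at most $n^\ell$ candidates for $e$. So there is a single $e$ for which
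\[
\calA=\{J:\Pr[\bT\cup e\in\calB\mid\bJ=J]\ge1/16\}
\]
has probability at least $1/(8n^{\ell+1})$. By~\eqref{eq:local}, the event $\calA'=\{J:e\cup\{v\}\subseteq J\}$ has probability at least $\sigma^\ell$. Stability applies to both events, and it gives
\[
\Pr[\bT\cup e\in\calB\mid\bJ\in\calA']\ge\frac1{16}-\frac2{100}>\frac1{25}.
\]
Given any value of $\bJ$ in $\calA'$, the event $e\subseteq\bT$ has probability $\rho^{|e|}$ and is independent of $\bT\cup e$. Using the definition of $\calB$ in the second step, we get
\[
\frac{\rho^{|e|}}{25}\Pr[\bJ\in\calA']
\le\Pr[v\in\bJ,\ e\subseteq\bT,\ \bT\in\calB]
\le\frac\sigma{50}\Pr[e\subseteq\bT]
=\frac{\sigma\rho^{|e|}}{50}\Pr[e\subseteq\bJ].
\]
Since $\Pr[e\subseteq\bJ]>0$, this contradicts~\eqref{eq:local} and proves~\eqref{eq:bad}.

We finish with the usual sequential coupling; compare~\cite{LSS}. Let $\bS=(\bJ\cap U)_{\rho r}$, and let $a_v=\Pr[v\in\bS\mid\bS\cap U_{<v}]$. Then $a_v=n^{-3\eta}\Pr[v\in\bJ\mid\bS\cap U_{<v}]$. By~\eqref{eq:bad} and a union bound, with probability at least $1/2$ we have $a_v\ge p$ for all $v\in U$.

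Generate $\bS$ in order from independent uniform variables $u_v\in[0,1]$, by including $v$ when $u_v<a_v$. Then draw $\bJ$ from its conditional law given $\bS$. The set $\{v:u_v<p\}$ is distributed as $U_p$. It is contained in $\bS\subseteq\bJ$ whenever all $a_v\ge p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

Given $\alpha$, put
\[
L=\lceil6/\alpha\rceil,\qquad \eta=\frac{\alpha}{15L},\qquad \theta_i=n^{-2\alpha/3+5\eta i}\quad(0\le i\le L).
\]
Note that $\theta_L=n^{-\alpha/3}$ and $\eta<\alpha/6$. The next lemma finds one matching that accounts for a substantial part of $\calK$.

\begin{lemma}\label{lem:matching}
Let $\calK$ be a nonempty down-set with $\mu_{n^{-\alpha}}(\calK)\le1/2$. There are an index $i\in\{1,\ldots,L\}$ and an $\ell$-matching $M$ with $|M|\ge n^{\alpha/3}$ such that
\[
\mu_{\theta_i}\bigl(\{J\in\calK:J\cup e\notin\calK\text{ for all }e\in M\}\bigr)\ge\exp(-n^{-\eta/2}|M|).
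\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sprinkle}, $\psi(\theta_0)\ge\lfloor n^{\alpha/3}\rfloor\ln2$. Since $\emptyset\in\calK$, we also have $\psi(\theta_L)\le n$. So there is an $i\ge1$ with
\[
\psi(\theta_i)\le n^{1/L}\psi(\theta_{i-1})\le n^{\alpha/6}\psi(\theta_{i-1}).
\]
Put $\theta=\theta_i$ and $p=\theta_{i-1}=\theta n^{-5\eta}$. Let $\bJ$ and $\pi$ be given by Lemma~\ref{lem:stable}.

Call a nonempty set $e$ with $|e|\le\ell$ \emph{blocked} if $\Pr[\bJ\cup e\in\calK]<n^{-\eta}$. Let $M_0$ be a maximal matching of blocked sets, let $m=|M_0|$, and let $U$ be the set of elements that $M_0$ does not cover.

No subset of $U$ is blocked. By~\eqref{eq:marginals}, condition~\eqref{eq:local} therefore holds with $\sigma=12^{-\ell}\theta n^{-\eta}\ge n^{-2}$. Since $p\le\sigma n^{-3\eta}/200$ and $\calK$ is a down-set, Lemma~\ref{lem:domination} gives $\Pr[U_p\in\calK]\ge1/2$. Hence
\[
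\mu_p(\calK)\ge\tfrac12(1-p)^{\ell m},\qquad\text{and so}\qquad\psi(p)\le2p\ell m+\ln2 .
\]
As $\psi(p)\ge\psi(\theta_0)\ge2\ln2$, this yields $\psi(p)\le4\ell n^{-\alpha/3}m$. We conclude that
\begin{equation}\label{eq:cheap}
m\ge2n^{\alpha/3}\qquad\text{and}\qquad\KL\pi{\mu_\theta}\le2\psi(\theta)\le8\ell n^{-\alpha/6}m .
\end{equation}

For $J\in\calK$, let $E(J)=\{e\in M_0:J\cup e\in\calK\}$. By Markov's inequality, the family
\[
\calA=\{J\in\calK:|E(J)|\le2n^{-\eta}m\}
\]
has $\pi(\calA)\ge1/2$. By~\eqref{eq:event} and~\eqref{eq:cheap}, $\mu_\theta(\calA)\ge\exp(-16\ell n^{-\alpha/6}m-2)$. On $\calA$, the set $E(J)$ takes at most $(n+1)^{2n^{-\eta}m}$ values. So some value $E$ is taken on a subfamily of $\mu_\theta$-measure at least
\[
\exp\bigl(-16\ell n^{-\alpha/6}m-2-2n^{-\eta}m\ln(n+1)\bigr)\ge\exp(-n^{-\eta/2}m/2).
\]
The matching $M=M_0\setminus E$ has at least $m/2$ members, and so it satisfies the lemma.
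\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $\calK_1=\calK$. While $\calK_j$ is nonempty, apply Lemma~\ref{lem:matching} to it to obtain a matching $M_j$, and set
\[
\calR_j=\{J\in\calK_j:J\cup e\notin\calK_j\text{ for all }e\in M_j\},\qquad\calK_{j+1}=\calK_j\setminus\calR_j .
\]
The family $\calK_{j+1}$ consists of the sets $J$ with $J\cup e\in\calK_j$ for some $e\in M_j$. So it is again a down-set, and its $\mu_{n^{-\alpha}}$-measure is still at most $1/2$. Each $\calR_j$ is nonempty, so the process ends with a partition of $\calK$ into the families $\calR_j$. Every $J\in\calR_j$ avoids $M_j$, because $e\subseteq J$ would give $J\cup e=J\in\calK_j$.

The families $\calR_j$ are disjoint, and only $L$ measures $\mu_{\theta_i}$ occur. Therefore
\[
\sum_j\exp(-n^{-\eta/2}|M_j|)\le L .
\]
Let $\gamma=\eta/3$. Since $n^{-\gamma}\ge2n^{-\eta/2}$ and $|M_j|\ge n^{\alpha/3}$,
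\[
\sum_j\exp(-n^{-\gamma}|M_j|)\le L\exp(-n^{\alpha/3-\eta/2})\le\frac14 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparsify}}\label{sec:sparsification}

We use the branching rule from the sparsification lemma of Impagliazzo, Paturi, and Zane~\cite{IPZ}. The difference is that no formula is given in advance: new clauses arrive during the process, one matching at a time.

Given $A\in\calK$, we build a hypergraph $G$ that $A$ avoids, starting from $G=\emptyset$. At all times, $G$ is an antichain of nonempty sets of size at most $\ell$. To \emph{add} a family $F$ means to replace $G$ by the minimal members of $G\cup F$. For a nonempty set $S$ and $j\ge1$, put
\[
d_j(S)=|\{e\in G:S\subseteq e,\ |e|=|S|+j\}|,\qquad\Delta_j=\frac{\lambda^{-j}}{4\ell}\ge1 .
\]
Call $(S,j)$ \emph{heavy} if $d_j(S)\ge\Delta_j$. Repeat the following, breaking all ties by a fixed order.
\begin{enumerate}
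\item If there is a heavy pair, take one that minimizes $|S|+j$ and, subject to this, minimizes $j$. If $S\not\subseteq A$, add $\{S\}$ (a \emph{core step}). If $S\subseteq A$, add the sets $e\setminus S$ for all edges $e$ counted by $d_j(S)$ (a \emph{petal step}).
\item Otherwise, if some $U\in\calU$ avoids $G$, take the first such $U$ and add a matching $M\in\calM_U$ that $A$ avoids (a \emph{matching step}).
\item Otherwise, stop and output $G$.
\end{enumerate}
In each step, $A$ avoids the added family $F$. Moreover, $F$ is a nonempty antichain of nonempty sets, and each of its members avoids $G$, being a proper subset of an edge or a subset of $U$. So all members of $F$ become edges. Let $\calG$ be the set of outputs. Once we know that the process stops, the first two conclusions of the lemma are immediate.

\paragraph{Degrees stay bounded.}
We claim that $d_i(S')\le2\Delta_i$ for all $(S',i)$ at all times. A pair $(S',i)$ whose degree increases in some step was not heavy before that step. For a matching step this is clear. For the other steps it holds because $|S'|+i$ is the size of a new edge, which is less than $|S|+j$.

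It remains to see that the increase is at most $\Delta_i$. In a core step or a matching step it is at most $1$. In a petal step, an increase requires $|S'|+i=j$ and $S'\cap S=\emptyset$, and it is then at most $d_i(S\cup S')$. The pair $(S\cup S',i)$ has $|S\cup S'|+i=|S|+j$ and $i<j$, so it was not heavy. This proves the claim.

\paragraph{A potential function.}
Let $w(G)=\sum_{e\in G}\lambda^{|e|}$. By the claim, the edges that strictly contain a nonempty set $S$ have total weight at most
\[
\lambda^{|S|}\sum_{i=1}^{\ell-1}2\Delta_i\lambda^i\le\frac{\lambda^{|S|}}2 .
\]
This has two consequences. First, the edges through any element $v$ have total weight at most $\lambda$, whether or not $\{v\}$ is an edge. So $w(G)\le\lambda n$, which is the third conclusion. Second, adding $F$ increases $w(G)$ by at least $w(F)/2$.

The families added during a run therefore have total weight at most $2\lambda n$. Each has weight at least $\lambda^\ell$. A family of petals has weight at least $\Delta_j\lambda^j=1/(4\ell)$, and a matching $M$ has weight at least $\lambda^\ell|M|$. So a run has at most $2\lambda^{1-\ell}n$ steps, of which at most $8\ell\lambda n$ are petal steps, and its matchings satisfy $\lambda^\ell\sum|M|\le2\lambda n$.

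\paragraph{Counting the outputs.}
The current hypergraph determines the pair $(S,j)$ or the set $U$, and it determines whether the process stops. So the runs are paths in a decision tree that does not depend on $A$. Give a core step the value $1-\lambda^\ell$, a petal step the value $\lambda^\ell$, and a step that adds the matching $M$ the value $\exp(-\lambda^\ell|M|)$. The values at each node sum to at most $1$. Hence the products of the values along the distinct runs also sum to at most $1$. Each such product is at least
\[
(1-\lambda^\ell)^{2\lambda^{1-\ell}n}\cdot\lambda^{8\ell^2\lambda n}\cdot\exp(-2\lambda n)\ge\exp\bigl(-14\ell^2\lambda\ln(1/\lambda)\,n\bigr).
\]
The bound on $|\calG|$ follows.\qed

\subsection{Proof of Theorem~\ref{thm:container}}

Write $\alpha=\frac1{q+1}+3\alpha_0$, and let $\ell$ and $\gamma$ be given by Theorem~\ref{thm:threshold} for the exponent $\alpha_0$. Decreasing $\gamma$ if necessary, assume that $\gamma\le\alpha_0/2$. Put $\lambda=n^{-\gamma/\ell}$ and
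\[
\calU=\{U\subseteq V:\Pr[U_{n^{-\alpha_0}}\in\calK]\le1/2\}.
\]
For $U\in\calU$, apply Theorem~\ref{thm:threshold} to the down-set $\calK\cap2^U$ to obtain a family $\calM_U$. Its matchings are nonempty, because the sum in that theorem is less than $1$. For $A\in\calK$, the set $A\cap U$ avoids one of them, and hence so does $A$. Since $\lambda^\ell=n^{-\gamma}$, Lemma~\ref{lem:sparsify} applies. It gives at most $2^{n^{1-\beta}}$ hypergraphs, where $\beta=\gamma/(2\ell)$.

From each such hypergraph $G$, delete the edges of size greater than $q$, and call the result $G'$. Every $A\in\calK$ still avoids some $G'$. It remains to check the second conclusion of the theorem.

Let $U$ avoid $G'$, and put $p=n^{-1/(q+1)-\alpha_0}$. Since $p\le\lambda$, the expected number of edges of $G$ inside $U_p$ is at most
\[
\sum_{e\in G,\ |e|>q}p^{|e|}\le(p/\lambda)^{q+1}\sum_{e\in G}\lambda^{|e|}\le(p/\lambda)^{q+1}n\le n^{-\alpha_0}.
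\]
So with probability $1-o(1)$, the set $U'=U_p$ avoids $G$, and then $U'\notin\calU$. For any fixed $U'\notin\calU$, inequality~\eqref{eq:sprinkle} gives
\[
\Pr[U'_{n^{-2\alpha_0}}\in\calK]\ge2^{-1/\lfloor n^{\alpha_0}\rfloor}=1-o(1).
\]
Sampling at rate $p$ and then at rate $n^{-2\alpha_0}$ is the same as sampling at rate $n^{-\alpha}$. Hence $\Pr[U_{n^{-\alpha}}\in\calK]=1-o(1)$.\qed

\end{document}
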